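# The Optimal Convergence Factor for Sparse Support Vector Machines over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a decentralized network can learn a support vector machine (SVM) with $s$ active covariates out of $p$ from $N$ observations. Chen, Qiao and Zhu (2025) obtained the error $O_p\{(s\log p/N)^{1/2}+\gamma^t\}$ after $t$ rounds, where $\gamma<1$ is unspecified and depends on the network and the design. We sharpen both terms under a subset of their assumptions. Suppose the population Hessian has eigenvalues in $[\kappa,1/\kappa]$ and the network has a spanning tree of diameter $d$. For every fixed $\gamma>(1-\kappa)/(1+\kappa)$, a sparse Chebyshev iteration has error
$$O_p\big[\{s\log(ep/s)/N\}^{1/2}+\gamma^{t/d}\big],$$
uniformly in the dimension, the network and the allocation of the data. It starts from zero, uses no smoothing and does not need to know $s$. Neither term can be improved uniformly. The first is the minimax rate. For the second, we prove that in ultrahigh dimension no protocol with messages of comparable length achieves a factor below $(1-\kappa)/(1+\kappa)$.

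## 1 Introduction

Hospitals, laboratories and sensor arrays often record many features on few subjects, and cannot send their records to a common site. A reliable sparse classifier may then be learnable from the union of the data but from none of its parts. The sites must cooperate through messages to their neighbors, and the number of communication rounds becomes a main cost.

Chen, Qiao and Zhu (2025), hereafter CQZ, studied this problem for the SVM. Their method, deCSVM, smooths the hinge loss and applies a generalized alternating direction method of multipliers. Their main guarantee, Theorem 3, bounds the error at every node by
$$O_p\{(s\log p/N)^{1/2}+\gamma^t\}\quad\text{for some }\gamma\in(0,1).\tag{1}$$

The bound does not say how many rounds are needed, because $\gamma$ is not controlled as the problem grows. Proposition 1 below shows that deCSVM, started from zero with $n$ observations per node, needs at least of order $p/n$ rounds to reach even constant accuracy.

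For a quadratic objective, the natural target is the factor of Chebyshev iteration. That iteration relies on cancellations between steps taken in one fixed linear space. When $p\gg N$, however, empirical subgradients are accurate only at sparse vectors, and thresholding changes the space at every step. We therefore ask: *what is the best convergence factor of a decentralized sparse SVM, and is it compatible with the minimax statistical error?*

We show that the worst-case answer is
$$\gamma_*=\frac{1-\kappa}{1+\kappa}$$
per traversal of the network, where $\kappa$ is the constant in the Hessian assumption of CQZ. Our contributions are as follows.

- *A sparse Chebyshev iteration.* We admit new coordinates in batches of geometrically decreasing size. A run of several steps then behaves as if its final support had been known from the start.
- *An explicit and adaptive error bound.* Theorem 1 replaces $\gamma^t$ in (1) by $\gamma^{t/d}$ for any fixed $\gamma>\gamma_*$, and $\log p$ by $\log(ep/s)$. It is nonasymptotic, holds at all times simultaneously, and has no condition on local sample sizes.
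- *Matching lower bounds.* Theorem 2 shows that the statistical term is minimax. Theorem 3 shows that $\gamma_*$ cannot be improved uniformly, even with independent, identically distributed data and arbitrary local computation. It allows messages longer than any polynomial in $s$, because the obstacle is finding the support.

### 1.1 Related Works

*Pooled data.* Peng, Wang and Wu (2016) obtained the rate $(s\log p/N)^{1/2}$ for the $\ell_1$-penalized SVM, and Dedieu (2019) reduced the logarithm to $\log(p/s)$. Treating an empirical subgradient as an inexact gradient of a smooth population risk is an established idea; see Chen, Liu and Zhang (2022). Chen, Fu, Tu and Zhang (2026) use it to obtain accelerated rates when $p\log N\ll N$, and geometric convergence of proximal and hard-thresholding methods under sparsity.

*Decentralized data.* For sparse least squares, Maros, Scutari, Sun and Cheng (2022) proved linear convergence to statistical precision, and Maros and Scutari (2022) obtained the accelerated order of the iteration count. For nonsmooth losses, Li, Zhao and Yuan (2026) give a bound of the form (1) for rank regression.

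The closest result we know is that of Yang, Shi and Zhu (2026) for quantile regression. They allow heterogeneous nodes, but require sub-Gaussian covariates, a local initializer and $n\gtrsim ms\log(pm)$ observations at each of $m$ nodes. Their error is $\{s\log(pm)/N\}^{1/2}$. In our notation their factor per iteration exceeds $(1-\kappa^2)/(1+\kappa^2)$, and each iteration generally needs repeated mixing.

*Lower bounds.* The multi-round bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) restrict the operations of the algorithm and use adversarial local objectives. Braverman et al. (2016) and Dagan and Shamir (2018) allow arbitrary protocols on random data, but bound bits rather than rounds.

*Borrowed tools.* Our algorithm uses the step sizes of Young (1953), the merge-and-prune scheme of Needell and Tropp (2009), and a stopping rule in the spirit of Lepski (1991). Momentum was combined with hard thresholding by Khanna and Kyrillidis (2018). The ingredient we add is the decreasing batch size. Our lower bound hides the tridiagonal example of Nesterov (2004) among noise covariates, by analogy with pointer chasing (Nisan and Wigderson, 1993). Its proof uses the pinning device of Montanari (2008) and Raghavendra and Tan (2012).

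### 1.2 Paper Organization and Notations

Section 2 describes the method, Section 3 states the guarantees and Section 4 concludes. The paper is theoretical, and all proofs are in the Supplementary Material at its end.

We write $|\cdot|_2$ for the Euclidean norm and $I(\cdot)$ for an indicator. The vector $\mathbf v_J$ agrees with $\mathbf v$ on $J$ and vanishes elsewhere. The operator $\mathcal T_v$ keeps the $v$ largest entries in absolute value, with ties broken by index. We put
$$H(v)=v\log(ep/v),\qquad H(0)=0.$$
On $(0,p]$, $H(v)$ increases and $H(v)/v$ decreases. The constants $c,C>0$ may change between occurrences and depend only on $\gamma$ and on the constants $\kappa,C_0$ of Section 3.

## 2 Methodology

### 2.1 Model Setup

The network is an undirected graph on $m\ge2$ nodes. In one round, each node may send a message to each neighbor. Node $\ell$ stores $\{(\mathbf x_i,Y_i):i\in\mathcal I_\ell\}$, where the sets $\mathcal I_\ell$ partition $\{1,\dots,N\}$, $N\ge 2$, and may have any sizes.

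The observations are independent copies of $(\mathbf x,Y)$, with $Y\in\{-1,1\}$, $\mathbf x=(X_1,\dots,X_p)^{\mathsf T}$ and $X_1=1$. Write $\mathbf z=Y\mathbf x$. The target $\boldsymbol\beta^*$ minimizes the risk $E(1-\mathbf z^{\mathsf T}\boldsymbol\beta)_+$, and $\mathcal S$ denotes its support. A subgradient of the risk is
$$G(\boldsymbol\beta)=-E\{\mathbf z\,I(\mathbf z^{\mathsf T}\boldsymbol\beta<1)\}.$$

To estimate it, node $\ell$ forms $-\sum_{i\in\mathcal I_\ell}\mathbf z_iI(\mathbf z_i^{\mathsf T}\boldsymbol\beta<1)$. It clips each entry to $[-3C_0N^2,3C_0N^2]$ and rounds it toward zero to a multiple of $1/N$. Let $\widehat G(\boldsymbol\beta)$ be the network total of these vectors, divided by $N$.

Fix a spanning tree of diameter $d$. For a breadth-first tree, $d$ is at most twice the diameter of the network. In each of $d$ rounds, a node sends each tree neighbor its own vector plus the messages just received from its other tree neighbors. After $u$ rounds, its own vector and its latest incoming messages sum to the total over all nodes within tree distance $u$. Thus every node obtains $\widehat G(\boldsymbol\beta)$ in $d$ rounds, with messages of $O(p\log N)$ bits.

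The total lies on a grid. The tree can therefore be replaced by any averaging protocol that is run until rounding recovers the total, and $d$ is then the duration of that protocol.

### 2.2 A Selection Procedure with Decreasing Batches

Fix an integer $\Gamma\ge2$. The routine $\mathcal R(\boldsymbol\beta_0,v;\eta_1,\dots,\eta_k)$ takes a vector $\boldsymbol\beta_0$ with at most $v$ nonzero entries and sets $J_0=\operatorname{supp}(\boldsymbol\beta_0)$. For $j=1,\dots,k$, it computes
$$
\begin{aligned}
\mathbf g_j&=\widehat G(\boldsymbol\beta_{j-1}),\\
J_j&=J_{j-1}\cup\{\text{indices of the }\min(p,\Gamma^{k-j+1}v)\text{ largest absolute entries of }\mathbf g_j\},\\
\boldsymbol\beta_j&=\boldsymbol\beta_{j-1}-\eta_j(\mathbf g_j)_{J_j}.
\end{aligned}
$$
It returns $\boldsymbol\beta_k$ after $kd$ rounds. Each batch is much larger than all later batches together, which has the following effect.

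**Lemma 2.1 (A Common Support).** *Let $|\mathcal S|\le v$ and $J=J_k\cup\mathcal S$. Then $|J|\le3\Gamma^kv$, and*
$$|(\mathbf g_j)_{J\setminus J_j}|_2\le(2/\Gamma)^{1/2}\,|(\mathbf g_j)_J|_2,\qquad j=1,\dots,k.$$

Up to a small relative error, all $k$ steps are therefore subgradient steps on the same sparse set $J\supseteq\mathcal S$.

### 2.3 Sparse Chebyshev Iteration

The algorithm uses the step sizes
$$\eta_j^{-1}=\frac{\kappa^{-1}+\kappa}2+\frac{\kappa^{-1}-\kappa}2\cos\frac{(2j-1)\pi}{2k},\qquad j=1,\dots,k.$$
Their reciprocals are the roots of the Chebyshev polynomial on $[\kappa,1/\kappa]$, so
$$\max_{\kappa\le y\le1/\kappa}\Big|\prod_{j=1}^k(1-\eta_jy)\Big|=\frac2{\gamma_*^k+\gamma_*^{-k}}\le2\gamma_*^k.\tag{2}$$

Given $\gamma\in(\gamma_*,1)$, Section B specifies constants $k,k_0,\Gamma,\eta_0,\epsilon_0,c_1$ that depend only on $(\gamma,\kappa,C_0)$. Stage $r$ has a target accuracy and a working sparsity,
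$$\epsilon_r=\epsilon_0\gamma^{kr},\qquad v_r=\max\{v\in\{0,\dots,p\}:H(v)\le c_1N\epsilon_r^2\}.$$

**Algorithm 1** (run identically at every node).

1. Set the output to $\mathbf0$. If $v_0=0$, stop.
2. Compute $\mathbf b_0=\mathcal T_{v_0}\{\mathcal R(\mathbf0,v_0;\eta_0,\dots,\eta_0)\}$, using $k_0$ equal steps. If $|\mathbf b_0|_2>2C_0$, stop. Otherwise set the output to $\mathbf b_0$.
3. For $r=0,1,\dots$, while $v_{r+1}\ge1$, compute
$$\mathbf b_{r+1}=\mathcal T_{v_{r+1}}\{\mathcal R(\mathbf b_r,v_r;\eta_1,\dots,\eta_k)\}.$$
If $|\mathbf b_{r+1}-\mathbf b_r|_2>2\epsilon_r$, stop. Otherwise set the output to $\mathbf b_{r+1}$.

A node that has stopped keeps its last output. We write $\widehat{\boldsymbol\beta}^{(\ell)}_t$ for the output of node $\ell$ after $t$ rounds. The test in step 3 limits the damage once $v_r$ falls below the unknown sparsity.

## 3 Theoretical Properties

Fix $\kappa\in(0,1)$ and $C_0\ge1$. Let $\mathbf x_{-2}$ be $\mathbf x$ with $X_2$ removed.

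- **(A1)** The network is connected.
- **(A2)** $E\exp(|\mathbf u^{\mathsf T}\mathbf x|/C_0)\le2$ for every unit vector $\mathbf u$.
- **(A3)** $|\beta_2^*|\ge1/C_0$ and $|\boldsymbol\beta^*|_2\le C_0$.
- **(A4)** The Hessian $\mathbf D$ of the risk at $\boldsymbol\beta^*$ has its eigenvalues in $[\kappa,1/\kappa]$.
- **(A5)** Given $(Y,\mathbf x_{-2})$, the variable $X_2$ has a density that is bounded by $C_0$ and $C_0$-Lipschitz.

Assumptions (A1)–(A4) are those of CQZ with named constants, and (A5) is implied by their density assumption. The Hessian exists by Lemma A.1. Their conditions on the kernel and the initial estimate are not needed. Let $\mathcal P(s)$ be the class of laws that satisfy (A2)–(A5) and have $|\mathcal S|\le s$.

**Theorem 1 (Convergence Rate).** *Assume (A1) and fix $\gamma\in(\gamma_*,1)$. For every $1\le s\le p$, every law in $\mathcal P(s)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
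$$\max_\ell|\widehat{\boldsymbol\beta}^{(\ell)}_t-\boldsymbol\beta^*|_2\le C\left[\left\{\frac{s\log(ep/s)+\log(1/\delta)}N\right\}^{1/2}+\gamma^{t/d}\right]\quad\text{for all }t\ge0.$$
*The constant $C$ depends only on $(\gamma,\kappa,C_0)$. The algorithm depends on neither $s$ nor $\delta$.*

Thus $O[d\log\{2+N/H(s)\}]$ rounds give the pooled rate, even with one observation per node. For comparison, consider deCSVM with $\ell_1$ penalty level $\lambda$. Let $c_h$ be the Lipschitz constant of the derivative of its smoothed loss.

**Proposition 1.** *Let each node store $n$ observations. Run deCSVM from zero, without the ridge penalty, and with the step parameters required by CQZ. If every node is within $|\beta_2^*|/2$ of $\boldsymbol\beta^*$ after $t$ iterations, then*
$$t\ge\frac{c_h|\beta_2^*|}{2n}\cdot\frac{N^{-1}\sum_i|\mathbf x_i|_2^2}{\lambda+N^{-1}\sum_i|X_{i2}|}.$$

For standardized covariates and the tuning of CQZ, the right side is at least of order $(p/n)(N/\log p)^{1/4}$. Theorem 1 therefore cannot be obtained by a finer analysis of that algorithm.

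We turn to lower bounds. From now on $C_0\ge C_\kappa$, a constant depending only on $\kappa$. The first bound is a standard use of Fano's inequality, included to cover this particular class.

**Theorem 2 (Statistical Lower Bound).** *There is $c>0$ such that, for $2\le s\le cp$, every estimator based on the pooled data satisfies*
$$\sup_{\mathcal P(s)}\operatorname{pr}\Big[|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_2\ge c\min\{1,H(s)/N\}^{1/2}\Big]\ge\frac12.$$

In the next theorem, a protocol may use shared randomness and unlimited computation. Its message lengths are fixed in advance, and the contents are arbitrary.

**Theorem 3 (Communication Lower Bound).** *Fix $\gamma\in(0,\gamma_*)$. There is $c>0$ with the following property. Suppose that $M$ nodes at pairwise distance at least $d_0$ each store at most $n$ observations, and that all other nodes together store at most $n$. Consider a $t$-round protocol in which each of the $M$ nodes sends at most $B$ bits in total. Put $K=\lceil t/d_0\rceil+1$. If $p\ge16$, $s\ge K+2$ and*
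$$K^2\{n+M(1+B/p)\}\le c\,\frac{\log p}{\log\log p},\tag{3}$$
*then the output $\widehat{\boldsymbol\beta}$ of any given node satisfies*
$$\sup_{\mathcal P(s)}\operatorname{pr}\big(|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_2\ge c\gamma^{t/d_0}\big)\ge\frac12.$$

About $\log p$ observations are needed to identify one active covariate. Condition (3) says that no node stores that many, and that the messages are too short to carry that many. Together, Theorems 1 and 3 determine the number of rounds, including its leading constant.

**Corollary 1.** *Let the network consist of a center and $M$ paths of length $d/2$ attached to it. Let the center and the $M$ endpoints each store $n=M+1$ observations, and let the other nodes store none, so that $N=n^2$. Suppose that, as $N\to\infty$,*
$$\log p\asymp N^a\ \text{ for some }a\in(1/2,1),\qquad s\ge\log^2N,\qquad s\log p=o(N),\qquad d=N^{o(1)}.$$
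*Put*
$$t^*=\frac d2\cdot\frac{\log\{N/H(s)\}}{\log\{(1+\kappa)/(1-\kappa)\}}.$$
*For every fixed $\varepsilon\in(0,1)$, Algorithm 1 with a suitable $\gamma$ has error $O_p[\{H(s)/N\}^{1/2}]$ uniformly over $\mathcal P(s)$ after $(1+\varepsilon)t^*$ rounds. No protocol with $pN^{o(1)}$ bits per message achieves this in $(1-\varepsilon)t^*$ rounds.*

For $d=2$ this is a star with equal sample sizes, as in the model of CQZ. The laws used in the proof also satisfy their stronger density assumption. Their Corollary 1 suggests that a bounded number of rounds suffices whenever $p=O\{\exp(N/s)\}$. Since $t^*\to\infty$, this cannot hold uniformly for any protocol with such messages.

## 4 Conclusion

A decentralized sparse SVM can attain the minimax error with a convergence factor arbitrarily close to the Chebyshev factor of its population Hessian. In the worst case no smaller factor is possible.

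The results have several limitations. The algorithm needs valid bounds $\kappa$ and $C_0$, and our constants are large and diverge as $\gamma\downarrow\gamma_*$. Theorem 3 is proved in ultrahigh dimension with small local samples. It does not exclude faster methods when nodes hold more data, and it does not cover $p$ polynomial in $N$. Finally, we have not addressed the support recovery theorem of CQZ.

## Supplementary Material

### A Auxiliary Lemmas

**Proof of Lemma 2.1.** For $0\le j\le k$,
$$|J\setminus J_j|\le v+\sum_{i=j+1}^k\Gamma^{k-i+1}v\le2\Gamma^{k-j}v.$$
Taking $j=0$ gives the bound on $|J|$. For $j\ge1$, either $J_j=\{1,\dots,p\}$, or $J_j$ contains the $\Gamma^{k-j+1}v$ largest entries of $\mathbf g_j$. In the second case, every entry outside $J_j$ has square at most $|(\mathbf g_j)_J|_2^2/(\Gamma^{k-j+1}v)$. Sum over $J\setminus J_j$. ∎

The next calculation follows Koo et al. (2008).

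**Lemma A.1.** *We have $|G(\boldsymbol\beta)|_2\le C_0$ for all $\boldsymbol\beta$. There are $R_0\le1/2$ and $C_1$, depending only on $(\kappa,C_0)$, such that for $|\boldsymbol\delta|_2\le R_0$,*
$$|G(\boldsymbol\beta^*+\boldsymbol\delta)-\mathbf D\boldsymbol\delta|_2\le C_1|\boldsymbol\delta|_2^2,\qquad|G(\boldsymbol\beta^*+\boldsymbol\delta)|_2\le2|\boldsymbol\delta|_2/\kappa.\tag{4}$$
*If $0<\varrho\le R_0$ and $|\boldsymbol\delta|_2\ge\varrho$, then*
$$\boldsymbol\delta^{\mathsf T}G(\boldsymbol\beta^*+\boldsymbol\delta)\ge\kappa\varrho^2/2.\tag{5}$$

*Proof.* The first claim follows from $E|\mathbf u^{\mathsf T}\mathbf x|\le C_0$ for unit $\mathbf u$. Changing the sign of $X_2$ if necessary, assume $\beta_2^*>0$. Let $f$ be the density of $z_2$ given $(Y,\mathbf x_{-2})$. For unit vectors $\mathbf u,\mathbf v$ and $|y|\le1/(2C_0)$, put $\boldsymbol\beta=\boldsymbol\beta^*+y\mathbf v$. Then
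$$\mathbf u^{\mathsf T}G(\boldsymbol\beta)=-E\int_{-\infty}^{\tau(y)}(u_2x+\mathbf u_{-2}^{\mathsf T}\mathbf z_{-2})f(x)\,dx,\qquad\tau(y)=\frac{1-\mathbf z_{-2}^{\mathsf T}\boldsymbol\beta_{-2}}{\beta_2}.$$

Let $R=1+|\mathbf z_{-2}^{\mathsf T}\boldsymbol\beta^*_{-2}|+|\mathbf z_{-2}^{\mathsf T}\mathbf u_{-2}|+|\mathbf z_{-2}^{\mathsf T}\mathbf v_{-2}|$. By (A2) and (A3), $ER^3\le C$. Since $\beta_2\ge1/(2C_0)$, the functions $\tau,\tau',\tau''$ are bounded by $CR$. The inner integral has derivative $\tau'(u_2\tau+\mathbf u_{-2}^{\mathsf T}\mathbf z_{-2})f(\tau)$. By (A5), this is bounded by $CR^2$ and is $CR^3$-Lipschitz in $y$.

Hence $G$ is differentiable at $\boldsymbol\beta^*$, with derivative $\mathbf D$ and a uniformly quadratic remainder. Optimality gives $G(\boldsymbol\beta^*)=\mathbf0$. Taking $R_0=\min\{1/(2C_0),\kappa/(2C_1)\}$ proves (4).

For (5), let $\mathbf v=\boldsymbol\delta/|\boldsymbol\delta|_2$. Convexity and (4) give $\mathbf v^{\mathsf T}G(\boldsymbol\beta^*+\boldsymbol\delta)\ge\mathbf v^{\mathsf T}G(\boldsymbol\beta^*+\varrho\mathbf v)\ge\kappa\varrho/2$. ∎

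**Lemma A.2.** *Define*
$$\Xi(v)=\max_{|J|\le v}\ \sup_{\operatorname{supp}(\boldsymbol\beta)\subseteq J}|\{\widehat G(\boldsymbol\beta)-G(\boldsymbol\beta)\}_J|_2,\qquad\alpha_v=\frac{H(v)+\log(1/\delta)}N.$$
*If $\log(p/\delta)\le N$, then with probability at least $1-\delta$ we have $\Xi(v)\le C(\alpha_v^{1/2}+\alpha_v)$ for all $1\le v\le p$.*

*Proof.* With probability at least $1-\delta/2$, all $|X_{ij}|$ are at most $C_0\log(4Np/\delta)\le3C_0N$, so no clipping occurs. At most $N$ nodes store data. Rounding therefore changes each entry of $\widehat G$ by at most $1/N$, and changes $\Xi(v)$ by at most $v^{1/2}/N\le\alpha_v^{1/2}$. It remains to treat the exact empirical subgradient.

Fix $J$ of size $v$ and a unit vector $\mathbf u$ supported on $J$. Put
$$f_{\boldsymbol\beta}(\mathbf z)=\mathbf u^{\mathsf T}\mathbf z\,I(\mathbf z^{\mathsf T}\boldsymbol\beta<1),\qquad U=\sup_{\operatorname{supp}(\boldsymbol\beta)\subseteq J}\Big|\sum_i\{f_{\boldsymbol\beta}(\mathbf z_i)-Ef_{\boldsymbol\beta}\}\Big|.$$
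Halfspaces in $\mathbb R^v$ have VC dimension $v+1$. Under any probability measure, their $L_2$ covering number at radius $\epsilon<1$ is at most $(C/\epsilon)^{Cv}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Reweighting the measure by $F^2$, where $F=|\mathbf u^{\mathsf T}\mathbf z|$, gives the same bound for $\{f_{\boldsymbol\beta}\}$ at radius $\epsilon\|F\|_{L_2}$. Theorem 2.14.1 of that book bounds $EU$ by $CN^{1/2}\|F\|_{L_2}$ times the uniform entropy integral. Thus $EU\le C(vN)^{1/2}$.

The $i$th Doob martingale increment of $U$ is at most $|\mathbf u^{\mathsf T}\mathbf z_i|+C_0$ in absolute value, so it is conditionally sub-exponential. Bernstein's inequality gives
$$\operatorname{pr}\big[U>EU+C\{(Ny)^{1/2}+y\}\big]\le e^{-y}.$$
Take $y=H(v)+3v+\log(2/\delta)$. Apply a union bound over $v$, over the at most $e^{H(v)}$ sets $J$, and over a $1/2$-net of at most $5^v$ unit vectors. The failure probability is at most $\delta/2$, and passing from the net to the norm costs a factor of two. ∎

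### B Proof of Theorem 1

*Step 1: constants.* Choose $k$ with $8\gamma_*^k\le\gamma^k\le1/2$, and set
$$A=\kappa^{-2k},\qquad\chi=\frac{\gamma^k}{4kA},\qquad\epsilon_0=\min\Big\{\frac{R_0}{2A},\frac{\chi}{12C_1A^2}\Big\},$$
$$\varrho=\frac{\epsilon_0}4,\qquad\eta_0=\frac{\kappa\varrho^2}{16C_0^2},\qquad k_0=\Big\lceil\frac{4C_0^2}{\eta_0\kappa\varrho^2}\Big\rceil.$$
Choose $\Gamma$ with $(2/\Gamma)^{1/2}\le\min\{\kappa\chi/(12A),\,\kappa\varrho^2/(8C_0^2)\}$, and put $\Gamma_1=3\Gamma^{\max(k,k_0)}$.

Call stage $r$ *admissible* if $\alpha_s\le c_1\epsilon_r^2$. At such a stage $v_r\ge s$, and the monotonicity of $H(v)/v$ gives
$$\alpha_{\min(p,\Gamma_1v_r)}\le(\Gamma_1+1)c_1\epsilon_r^2.$$
We can therefore choose $c_1\le1$ so small that, on the event of Lemma A.2, every admissible $r$ satisfies
$$\Xi_r:=\Xi\{\min(p,\Gamma_1v_r)\}\le\min\{\chi/6,\,\kappa\varrho^2/(16C_0)\}\,\epsilon_r.\tag{6}$$

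Every output has norm at most $2C_0+4\epsilon_0$, by the tests in the algorithm. If stage 0 is not admissible, then $\alpha_s>c_1\epsilon_0^2$ and the theorem follows. Otherwise $\log(p/\delta)\le N$, and we work on the event of Lemma A.2.

Consider a call of $\mathcal R$ with sparsity $v_r$, where $r$ is admissible. The errors $\boldsymbol\delta_j=\boldsymbol\beta_j-\boldsymbol\beta^*$ are supported on the set $J$ of Lemma 2.1, and that lemma gives
$$\boldsymbol\delta_j=\boldsymbol\delta_{j-1}-\eta\{G(\boldsymbol\beta_{j-1})_J+\mathbf e_j\},\qquad|\mathbf e_j|_2\le(2/\Gamma)^{1/2}|G(\boldsymbol\beta_{j-1})|_2+2\Xi_r,\tag{7}$$
where $\eta$ is the current step size. The set $J$ depends on the whole run, which is harmless because Lemma A.2 is uniform in $J$.

*Step 2: the initial call.* Here $|\mathbf e_j|_2\le\kappa\varrho^2/(4C_0)$, and each step has length at most $2\eta_0C_0\le\varrho$. If $\varrho\le|\boldsymbol\delta_{j-1}|_2\le C_0$, then (5) gives
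$$|\boldsymbol\delta_j|_2^2\le|\boldsymbol\delta_{j-1}|_2^2-\eta_0\kappa\varrho^2/2+4\eta_0^2C_0^2=|\boldsymbol\delta_{j-1}|_2^2-\eta_0\kappa\varrho^2/4.$$
If $|\boldsymbol\delta_{j-1}|_2<\varrho$, then $|\boldsymbol\delta_j|_2\le2\varrho$. Since $|\boldsymbol\delta_0|_2\le C_0$, the error enters the ball of radius $2\varrho=\epsilon_0/2$ within $k_0$ steps and stays there.

For $v\ge s$, the vector $\mathcal T_v\boldsymbol\beta$ is at least as close to $\boldsymbol\beta$ as $\boldsymbol\beta^*$ is. Thus
$$|\mathcal T_v\boldsymbol\beta-\boldsymbol\beta^*|_2\le2|\boldsymbol\beta-\boldsymbol\beta^*|_2.\tag{8}$$
It follows that $|\mathbf b_0-\boldsymbol\beta^*|_2\le\epsilon_0$, and $\mathbf b_0$ is accepted.

*Step 3: one Chebyshev stage.* Suppose $r+1$ is admissible and $|\mathbf b_r-\boldsymbol\beta^*|_2\le\epsilon_r$. Rewrite (7), as an identity in $\mathbb R^J$, in the form
$$\boldsymbol\delta_j=(\mathbf I-\eta_j\mathbf D_{JJ})\boldsymbol\delta_{j-1}-\eta_j\mathbf e_j'.$$
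We claim that $|\boldsymbol\delta_j|_2\le2A\epsilon_r$ and $|\mathbf e_j'|_2\le\chi\epsilon_r$ throughout. If $|\boldsymbol\delta_{j-1}|_2\le2A\epsilon_r\le R_0$, then (4), (6) and (7) give
$$|\mathbf e_j'|_2\le4C_1A^2\epsilon_r^2+(2/\Gamma)^{1/2}\,4A\epsilon_r/\kappa+2\Xi_r\le\chi\epsilon_r.$$
We have $\eta_i\le1/\kappa$ and $\|\mathbf I-\eta_i\mathbf D_{JJ}\|\le\kappa^{-2}$. Unrolling the recursion therefore gives
$$\Big|\boldsymbol\delta_j-\prod_{i=1}^j(\mathbf I-\eta_i\mathbf D_{JJ})\boldsymbol\delta_0\Big|_2\le kA\chi\epsilon_r=\gamma^k\epsilon_r/4.$$
Hence $|\boldsymbol\delta_j|_2\le2A\epsilon_r$, and the claim follows by induction.

The eigenvalues of $\mathbf D_{JJ}$ lie in $[\kappa,1/\kappa]$. By (2),
$$|\boldsymbol\delta_k|_2\le(2\gamma_*^k+\gamma^k/4)\epsilon_r\le\epsilon_{r+1}/2.$$
By (8), $|\mathbf b_{r+1}-\boldsymbol\beta^*|_2\le\epsilon_{r+1}$. In particular, $\mathbf b_{r+1}$ passes the test.

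*Step 4: conclusion.* For $t<k_0d$, the error is at most $C_0\le C_0\gamma^{t/d-k_0}$. For larger $t$, let $r=\lfloor(t/d-k_0)/k\rfloor$, and let $r_*$ be the last admissible stage. If $r\le r_*$, the error is at most $\epsilon_r\le\gamma^{t/d-k_0-k}$. If $r>r_*$, the tests bound it by
$$\epsilon_{r_*}+\sum_{j\ge r_*}2\epsilon_j\le5\epsilon_{r_*}\le5\gamma^{-k}(\alpha_s/c_1)^{1/2}.\qquad∎$$

### C Proof of Proposition 1

Let $\mathcal N(\ell)$ be the set of neighbors of $\ell$. Let $\tau>0$ and $\rho_\ell$ be the parameters of deCSVM, and put $w_\ell=\rho_\ell+2\tau|\mathcal N(\ell)|$. Its update is
$$w_\ell\boldsymbol\beta^{(\ell)}_{t+1}=\rho_\ell\boldsymbol\beta_t^{(\ell)}-\frac1n\sum_{i\in\mathcal I_\ell}L_h'(\mathbf z_i^{\mathsf T}\boldsymbol\beta_t^{(\ell)})\mathbf z_i-\mathbf p_t^{(\ell)}+\tau\sum_{j\in\mathcal N(\ell)}(\boldsymbol\beta_t^{(\ell)}+\boldsymbol\beta_t^{(j)})-\lambda\mathbf s_t^{(\ell)}.$$
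Here the smoothed loss has $|L_h'|\le1$, and the dual variables $\mathbf p_t^{(\ell)}$ sum to zero. The vector $\mathbf s_t^{(\ell)}$ comes from soft thresholding and has entries in $[-1,1]$.

Sum over $\ell$. In one iteration, the second entry of $\sum_\ell w_\ell\boldsymbol\beta_t^{(\ell)}$ changes by at most $m(\lambda+N^{-1}\sum_i|X_{i2}|)$. It starts at zero and must reach absolute value $|\beta_2^*|\sum_\ell w_\ell/2$.

CQZ require $\rho_\ell$ to be at least $c_h$ times the largest eigenvalue of $n^{-1}\sum_{i\in\mathcal I_\ell}\mathbf x_i\mathbf x_i^{\mathsf T}$. This matrix has rank at most $n$, so $\sum_\ell w_\ell\ge c_hn^{-2}\sum_i|\mathbf x_i|_2^2$. The result follows. ∎

### D A Gaussian Family and the Proof of Theorem 2

Fix a smooth, compactly supported density $\phi$ with
$$\phi(1)=1,\qquad\int_{-\infty}^1x\phi(x)\,dx=0.$$
For example, take a bump of mass $1/2$ and height 1 centered at 1, and add a suitably placed narrow bump to its left. Let $Y$ be uniform on $\{-1,1\}$, let $\xi\sim\phi$, and let $\mathbf w\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^{p-2}$, all independent. Put $\mathbf x=(1,Y\xi,Y\mathbf w)$ and $\Delta=(\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol\mu)^{1/2}$.

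**Lemma D.1.** *For $\kappa'\in(\kappa,1]$ there is $\Delta_0=\Delta_0(\kappa,\kappa')>0$ with the following property. If $\boldsymbol\Sigma$ has its eigenvalues in $[\kappa',1/\kappa']$ and $0<\Delta\le\Delta_0$, then (A2)–(A5) hold with $C_0=C_\kappa$, and*
$$\boldsymbol\beta^*=(0,\;a_1,\;a_2\boldsymbol\Sigma^{-1}\boldsymbol\mu).$$
*The numbers $a_1,a_2$ depend only on $\Delta$ and lie between positive absolute constants.*

*Proof.* We have $\mathbf z=(Y,\xi,\mathbf w)$. Split $\boldsymbol\Sigma^{-1/2}\mathbf w$ into its component $\zeta=\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf w/\Delta\sim N(\Delta,1)$ and an independent standard Gaussian vector $\mathbf w^\perp$. With $\Psi(y)=E(y-\xi)_+$, put
$$\psi(a,b,\Delta)=E(1-a\xi-b\zeta)_+=aE\Psi\{(1-b\zeta)/a\}.$$
Since $\Psi''=\phi$, this function is smooth near $(1,0,0)$. At that point its gradient in $(a,b)$ vanishes and its Hessian in $(a,b)$ is the identity. The $\Delta$-derivative of the gradient there is $(0,-\operatorname{pr}(\xi<1))$. The implicit function theorem gives a stationary point with
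$$a=1+O(\Delta),\qquad b=\Delta\operatorname{pr}(\xi<1)+O(\Delta^2).$$

The variables $Y$ and $\mathbf w^\perp$ are centered and independent of $(\xi,\zeta)$. Hence this point is also stationary for the full convex risk, and we take $a_1=a$, $a_2=b/\Delta$.

In the coordinates $(Y,(\xi,\zeta),\mathbf w^\perp)$ the full Hessian is block diagonal, with blocks $f_1$, $\nabla^2_{a,b}\psi$ and $f_1\mathbf I$. Here $f_1$ is the density of $a\xi+b\zeta$ at 1. All blocks tend to the identity as $\Delta\to0$, at a rate that does not involve $p$ or $\boldsymbol\Sigma$. Thus $\mathbf D$ lies between $\{1\pm o(1)\}\operatorname{diag}(1,1,\boldsymbol\Sigma)$. This gives (A4) and uniqueness of the minimizer. Assumptions (A2), (A3) and (A5) follow directly from the construction. ∎

**Proof of Theorem 2.** Put $s'=s-1$. By Massart (2007, Lemma 4.10), if $p-2\ge4s'$, there is a set $\Omega\subseteq\{0,1\}^{p-2}$ of vectors of weight $s'$, with pairwise Hamming distances above $s'/2$ and $\log|\Omega|\ge0.2s'\log\{(p-2)/s'\}$.

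Use Lemma D.1 with $\boldsymbol\Sigma=\mathbf I$ and $\boldsymbol\mu\in(\Delta/\sqrt{s'})\,\Omega$. The resulting parameters are $s$-sparse and are separated by $a_2\Delta/\sqrt2$. The Kullback–Leibler divergence between any two sample laws is at most $2N\Delta^2$. Take $\Delta$ to be a small multiple of $\min\{1,H(s)/N\}^{1/2}$. For $p/s$ large enough, $2N\Delta^2+\log2\le\frac12\log|\Omega|$, and Fano's inequality applies. ∎

### E Proofs of Theorem 3 and Corollary 1

We hide a chain of correlated covariates among noise covariates, and show that a protocol can advance along it by only one link in $d_0$ rounds.

*Step 1: the hard laws.* Put
$$\kappa'=\frac{1-\gamma}{1+\gamma}>\kappa,\qquad\rho=\frac2{\gamma+\gamma^{-1}},\qquad\sigma^2=\frac{\kappa'+1/\kappa'}2.$$
Let $\mathbf T$ be the tridiagonal matrix indexed by $0,\dots,K$, with diagonal entries 1 and adjacent entries $-\rho/2$. Its eigenvalues lie in $[1-\rho,1+\rho]$, so those of $\sigma^2\mathbf T$ lie in $[\kappa',1/\kappa']$.

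Arrange the coordinates of $\mathbf w/\sigma$ in layers. Layer 0 has one coordinate, and layers $1,\dots,K$ have $q=\lfloor(p-3)/K\rfloor$ each. For $\theta\in\{1,\dots,q\}^K$, the *chain* consists of layer 0 and coordinate $\theta_j$ of each layer $j$. Give the chain the Gaussian law with mean $(\mu_0,0,\dots,0)$ and covariance $\mathbf T$, where $\mu_0=\Delta_0(1-\rho)^{1/2}$. All other coordinates are independent standard Gaussians.

By Lemma D.1 these laws lie in $\mathcal P(K+2)\subseteq\mathcal P(s)$. The three-term recursion for tridiagonal determinants gives
$$(\mathbf T^{-1})_{K0}=\frac{2/\rho}{\sum_{i=0}^{K+1}\gamma^{K+1-2i}}\ge(1-\gamma^2)\gamma^{K+1}.$$
Thus layer $K$ of $\boldsymbol\beta^*$ has exactly one nonzero entry, at $\theta_K$, of size at least $c\gamma^{t/d_0}$. An estimate whose error is less than half this size identifies $\theta_K$. It suffices to show that, for uniformly random $\theta$, a given node identifies $\theta_K$ with probability at most $1/2$.

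*Step 2: reduction to phases.* Condition on the random coins, all $Y_i$ and $\xi_i$, and the coordinates outside the layers. These are independent of $\theta$ and of the layers, and the protocol becomes deterministic.

Number the $M$ distinguished nodes $1,\dots,M$, and merge the data of the others into a node 0. Add unused observations so that each has exactly $n$. Let $\mathbf X_k$ be the data matrix of node $k$, with one column for each coordinate in the layers.

Group the rounds into $K-1$ phases of length $d_0$. Let $\Pi_r$ consist of $\mathbf X_0$ and all messages sent by nodes $1,\dots,M$ in phases $1,\dots,r$. A message sent by one of these nodes in round $u$ cannot affect what another sends before round $u+d_0$. Hence the messages of node $k$ in phase $r$ are functions of $(\mathbf X_k,\Pi_{r-1})$. Any node's output is a function of $(\mathbf X_\ell,\Pi_{K-1})$ for some fixed $\ell\in\{1,\dots,M\}$.

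*Step 3: reference laws and good events.* Put
$$\omega=\lceil\log\log q\rceil,\qquad W=q^{1/(24\omega)},\qquad V_0=\lceil q^{1/2}\rceil.$$
For small $c$, condition (3) makes $q$ large and gives $q\ge p/(2K)\ge p^{1/2}$ and $K,M,\omega\le\log q$.

For the analysis only, draw independent uniform tuples $\vartheta^1,\dots,\vartheta^{V_0}\in\{1,\dots,q\}^K$ and a uniform $V\in\{0,\dots,V_0-1\}$, independently of everything else. Call the columns indexed by $\vartheta^1,\dots,\vartheta^V$ *pinned*. Let $P$ be the joint law of all these variables, $\theta$ and the data.

For $0\le r<K$, put
$$S_r=\{r+1,r+3,\dots\}\cap\{1,\dots,K\}.$$
Obtain $Q_r$ from $P$ by replacing the chain columns in the layers $S_r$ with fresh standard Gaussians. Nonadjacent members of the chain are jointly Gaussian and uncorrelated. Consequently:

> (∗) Under $Q_r$, all layers beyond $r$ are standard Gaussian and independent of $\theta$ and of the earlier layers. The indices $\theta_{r+1},\dots,\theta_K$ are uniform and independent of the data and of $\theta_1,\dots,\theta_r$.

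The following objects depend on $r$, which we suppress. At node $k$, take the $P$-conditional density of the chain columns in $S_r$ given the other chain columns, relative to the standard Gaussian law. For $\mathbf c\in\{1,\dots,q\}^{S_r}$, let $\lambda_k(\mathbf c)$ be this density evaluated at the columns $\mathbf c$ of $\mathbf X_k$. Then
$$dP/dQ_r=\prod_{k=0}^M\lambda_k(\theta_{S_r}).$$

For two jointly Gaussian vectors with canonical correlations $\rho_i$, the ratio of the joint density to the product of the marginals has mean $\prod_i(1-\rho_i^2)^{-1}$ under the joint law. Here the chain in $S_r$ has identity covariance. The numbers $1-\rho_i^2$ are thus eigenvalues of its conditional covariance, and are at least $1-\rho$. Therefore
$$E_P\lambda_k(\theta_{S_r})\le\Lambda:=(1-\rho)^{-Kn}.\tag{9}$$

Let $\mathcal F_r$ be the $\sigma$-field generated by:

- the transcript $\Pi_r$;
- all data and all indices $\theta_j$ in layers outside $S_r$;
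- $V$, the tuples $\vartheta^1,\dots,\vartheta^V$, and the pinned columns of all nodes.

Let $\mathcal F_{r,\ell}$ be generated by $\mathcal F_r$ and $\mathbf X_\ell$. Fixing a transcript imposes a separate constraint on the data of each node. Under $Q_r$, the matrices $\mathbf X_k$ are therefore conditionally independent given $\mathcal F_r$. Define
$$\widetilde\lambda_k=\lambda_kI(\lambda_k\le W),\qquad g_k(\mathbf c)=E_{Q_r}\{\widetilde\lambda_k(\mathbf c)\mid\mathcal F_r\},\qquad u(\mathbf c)=I\Big[\prod_{k=0}^M\max\{1,g_k(\mathbf c)\}\le W\Big].$$
The good event is
$$\mathcal G_r=\{u(\theta_{S_r})=1,\ \max_k\lambda_k(\theta_{S_r})\le W\}.$$

By conditional independence, every $\psi\ge0$ that is measurable with respect to $\mathcal F_{r,\ell}$ and $\theta_{S_r}$ satisfies
$$E_P\{\psi I(\mathcal G_r)\}=E_{Q_r}\{\psi L(\theta_{S_r})\},\qquad L(\mathbf c)=u(\mathbf c)\widetilde\lambda_\ell(\mathbf c)\prod_{k\ne\ell}g_k(\mathbf c)\le W^2.\tag{10}$$

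*Step 4: on the good event, the chain is masked by noise.*

**Lemma E.1.** *If $\psi\in[0,1]$ is $\mathcal F_{r,\ell}$-measurable and $E_{Q_r}\psi\le x$, where $x\ge1/\log q$, then $E_P\{\psi I(\mathcal G_r)\}\le6x$.*

*Proof.* Let $\bar L$ be the average of $L(\mathbf c)$ over $\mathbf c$. By (∗) and (10), $E_P\{\psi I(\mathcal G_r)\}=E_{Q_r}(\psi\bar L)$. We show that $E_{Q_r}\bar L^\omega\le2$. Hölder's inequality then gives the bound $2x^{1-1/\omega}\le2ex$. In the rest of this proof, all expectations are under $Q_r$.

Draw independent uniform tuples $\mathbf c^1,\dots,\mathbf c^\omega$. Holding them fixed, put
$$a_k=\prod_{i=1}^\omega g_k(\mathbf c^i),\qquad b_k=E\Big\{\prod_{i=1}^\omega\widetilde\lambda_k(\mathbf c^i)\,\Big|\,\mathcal F_r\Big\}.$$
Then $E\bar L^\omega=EZ$, where $Z=b_\ell\prod_{k\ne\ell}a_k\prod_iu(\mathbf c^i)\le W^{2\omega}$. When all $u(\mathbf c^i)=1$, every subproduct of the $a_k$ is at most $W^\omega$. Replacing the $a_k$ one at a time by $\min(a_k,b_k)$ gives
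$$Z\le\prod_kb_k+W^{2\omega}\sum_k|a_k-b_k|.\tag{11}$$

Two of the tuples share a column with probability at most $K\omega^2/q$. If none do, then
$$E\prod_kb_k=E\prod_{k,i}\widetilde\lambda_k(\mathbf c^i)\le1,$$
because, given the data and indices outside $S_r$, the factors are independent with means at most one.

It remains to bound $E|a_k-b_k|$. With $U_i=\prod_{j<i}\widetilde\lambda_k(\mathbf c^j)$, telescoping gives
$$|a_k-b_k|\le\sum_{i=2}^\omega W^{\omega-i}\,\big|\operatorname{cov}\{U_i,\widetilde\lambda_k(\mathbf c^i)\mid\mathcal F_r\}\big|.$$
Fix $\mathbf c^1,\dots,\mathbf c^{i-1}$ and $\vartheta^1,\dots,\vartheta^{V_0}$. Let $\mathcal F^{(v)}$ be $\mathcal F_r$ with $V=v$. The martingale increments
$$\Delta_v=E(U_i\mid\mathcal F^{(v+1)})-E(U_i\mid\mathcal F^{(v)})$$
satisfy $\sum_vE\Delta_v^2\le W^{2(i-1)}$. Hence $E|\Delta_V|\le W^{i-1}V_0^{-1/2}$.

The law of the covariance above is unchanged if $\mathbf c^i$ is taken to be the restriction of $\vartheta^{V+1}$ to $S_r$. Then $\widetilde\lambda_k(\mathbf c^i)$ is $\mathcal F^{(V+1)}$-measurable, and the covariance equals $E\{\Delta_V\widetilde\lambda_k(\mathbf c^i)\mid\mathcal F^{(V)}\}$. Its absolute value has mean at most $W^iV_0^{-1/2}$. Thus $E|a_k-b_k|\le\omega W^\omega q^{-1/4}$.

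Since $W^{3\omega}=q^{1/8}$ and $q$ is large, (11) gives
$$E\bar L^\omega\le1+W^{2\omega}K\omega^2/q+(M+1)\omega W^{3\omega}q^{-1/4}\le2.\qquad∎$$

*Step 5: messages say little about a column whose position is unknown.*

**Lemma E.2.** *For $1\le r<K$,*
$$P(\mathcal G_{r-1}\setminus\mathcal G_r)\le\frac{(M+1)\Lambda}W+C\,\frac{Kn+M(1+B/q)}{\log W}.\tag{12}$$
*The same bound holds for $P(\mathcal G_0^c)$.*

*Proof.* The tuple $\theta_{S_r}$ meets a pinned column with probability at most $KV_0/q\le1/\log W$. If $r=0$ and it meets none, then $g_k(\theta_{S_0})\le1$ for $k\ge1$, while $g_0\le W$. The claim for $\mathcal G_0$ follows from (9) and Markov's inequality.

Now let $r\ge1$ and $k\ge1$. Let $\nu_k$ be the $Q_r$-conditional law, given $\mathcal F_r$, of the unpinned columns of $\mathbf X_k$ in the layers $S_r$. It is the standard Gaussian law restricted to the values that reproduce the messages of node $k$, with $\Pi_{r-1}$ and the other columns of $\mathbf X_k$ held fixed. Hence $\nu_k$ is determined by $\mathbf X_k$, $\Pi_{r-1}$ and the pinned positions. By (∗), it is also the conditional law of these columns given $\mathcal F_r$ under $Q_{r-1}$.

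For $\mathbf c$ avoiding the pinned columns, let $f_{k,\mathbf c}$ be the density, relative to the standard Gaussian law, of the marginal of $\nu_k$ on the columns $\mathbf c$. Let $F_k$ be $f_{k,\theta_{S_r}}$ evaluated at the actual columns. Set $F_k=\infty$ if $\theta_{S_r}$ meets a pinned column. Since $S_r\cap S_{r-1}=\varnothing$, the variable $F_k$ is $\mathcal F_{r-1,k}$-measurable.

We first bound $F_k$ under $Q_{r-1}$. Write $\mathrm{KL}(\cdot)$ for divergence from the standard Gaussian law. Then $E\,\mathrm{KL}(\nu_k)$ is the mutual information between $\mathcal F_r$ and the columns in question. Those columns are independent of all other data, indices and pinned positions. Given the latter, $\Pi_r$ is determined by the $B$ bits of node $k$. Hence $E\,\mathrm{KL}(\nu_k)\le B$.

Partition the tuples $\mathbf c$ into orbits of the shift that adds 1 modulo $q$ to every entry. Each orbit consists of $q$ tuples with no column in common. Divergence from a product law is superadditive over disjoint blocks. So the divergences of the marginals, summed over the tuples of an orbit that avoid the pinned columns, total at most $\mathrm{KL}(\nu_k)$.

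By (∗), $\theta_{S_r}$ is uniform and independent of the data and of $\mathcal F_r$. Using $y\log^+(1/y)\le1$, we obtain
$$E_{Q_{r-1}}\{I(F_k<\infty)\log^+F_k\}\le B/q+1.$$
Thus $\psi_k=\min(1,\log^+F_k/\log W)$ has $Q_{r-1}$-mean at most $(B/q+2)/\log W$. Lemma E.1, applied at phase $r-1$ with $\ell=k$, gives
$$E_P\{\psi_kI(\mathcal G_{r-1})\}\le6(B/q+2)/\log W.\tag{13}$$

Next we compare $g_k=g_k(\theta_{S_r})$ with $F_k$. Condition under $P$ on $\mathcal F_r$ and on $\theta_{S_r}=\mathbf c$, where $\mathbf c$ avoids the pinned columns. The columns $\mathbf c$ of node $k$ then have density $\lambda_kf_{k,\mathbf c}/\bar g_k$, where $\bar g_k=E_{Q_r}\{\lambda_k(\mathbf c)\mid\mathcal F_r\}\ge g_k$. Since $\lambda_k$ integrates to one, $E_P(g_k/F_k)\le1$. In particular,
$$E_P\log^+(g_k/F_k)\le1.\tag{14}$$
For node 0, (9) and Jensen's inequality give $E_P\log^+g_0\le\log(1+\Lambda)\le CKn$.

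Finally,
$$1-u(\theta_{S_r})\le\frac{\log^+g_0}{\log W}+\sum_{k=1}^M\Big\{\psi_k+\frac{\log^+(g_k/F_k)}{\log W}\Big\}.$$
Multiply by $I(\mathcal G_{r-1})$, take expectations, and use (13) and (14). By (9), the event $\max_k\lambda_k(\theta_{S_r})>W$ has probability at most $(M+1)\Lambda/W$. This proves (12). ∎

*Step 6: conclusion.* Sum the $K$ bounds of Lemma E.2. We have $\log W\asymp\log p/\log\log p$ and $B/q\le2KB/p$. For small enough $c$, condition (3) gives $\Lambda\le W^{1/2}$ and $P(\mathcal G_{K-1}^c)\le1/4$.

A node's guess $\widehat\theta_K$ is $\mathcal F_{K-1,\ell}$-measurable, and $S_{K-1}=\{K\}$. By (10) and (∗),
$$P(\widehat\theta_K=\theta_K)\le\frac14+W^2Q_{K-1}(\widehat\theta_K=\theta_K)=\frac14+\frac{W^2}q\le\frac12.$$
Averaging over the variables fixed in Step 2 completes the proof of Theorem 3. ∎

**Proof of Corollary 1.** Put $R=N/H(s)\to\infty$, so that $\gamma_*^{t^*/d}=R^{-1/2}$. For the upper bound, choose $\gamma>\gamma_*$ with $\gamma^{1+\varepsilon}\le\gamma_*$ and apply Theorem 1.

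For the lower bound, apply Theorem 3 to the $M$ endpoints with $d_0=d$. Each has one neighbor. For $t\le t^*$ we have $K=O(\log N)$ and $B\le pN^{o(1)}$. Hence $s\ge K+2$, and the left side of (3) is at most $N^{1/2+o(1)}$, so (3) holds for large $N$. Choose $\gamma<\gamma_*$ with $\gamma^{1-\varepsilon}\ge\gamma_*^{1-\varepsilon/2}$. After $t\le(1-\varepsilon)t^*$ rounds, some law in $\mathcal P(s)$ gives error at least $cR^{\varepsilon/4}R^{-1/2}$ with probability at least $1/2$. ∎
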